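\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\nhat}{\widehat{n}}
\newcommand{\mhat}{\widehat{m}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Bhat}{\widehat{B}}
\newcommand{\ntil}{\widetilde{n}}
\newcommand{\mtil}{\widetilde{m}}
\newcommand{\rtil}{\widetilde{r}}
\newcommand{\Btil}{\widetilde{B}}
\newcommand{\Qtil}{\widetilde{Q}}
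\newcommand{\Vtil}{\widetilde{V}}
\newcommand{\PUCB}{\texttt{PUCB}}

\title{A Short Proof of the PAC and Regret Guarantees\\ for Private Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from personal data should explore efficiently without exposing the people it serves. The main theorem of Vietri, Balle, Krishnamurthy and Wu says that this is possible in episodic tabular MDPs: one jointly differentially private algorithm has both PAC and regret bounds, and privacy affects only their lower-order terms. We give a short proof, valid for every $\eps>0$, whose only imported concentration result is Hoeffding's inequality. We keep a running minimum of the value estimates in their algorithm \PUCB. The level sets of the estimates are then nested, so a union bound over the orderings of the states handles all dependence between the estimates and the data. Both guarantees follow from one inequality, and the privacy term of the PAC bound improves by a factor of the horizon. For $\eps\le1$ we also prove the guarantees without the running minimum.
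\end{abstract}

\section{Introduction}

An agent that serves one user after another lets its experience with earlier users shape its treatment of later ones. When states and rewards are personal data, differential privacy \cite{DMNS06} limits what this behavior can reveal. Vietri, Balle, Krishnamurthy and Wu \cite{VBKW20} formulated the requirement for episodic reinforcement learning (RL) in terms of joint differential privacy (JDP) \cite{KPRU14}. They proposed \PUCB, which runs optimistic value iteration on noisy counters. With $S$ states, $A$ actions and $T$ episodes of length $H$, their main result \cite[Theorems 1, 3 and 4]{VBKW20} asserts $\eps$-JDP together with the high-probability bounds
\begin{equation}\label{eq:source}
\tilde O\left(\frac{SAH^4}{\alpha^2}+\frac{S^2AH^4}{\eps\alpha}\right)
\qquad\text{and}\qquad
\tilde O\left(H^2\sqrt{SAT}+\frac{S^2AH^3}{\eps}\right)
\end{equation}
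on the number of episodes that are not $\alpha$-optimal and on the regret, respectively.

The main obstacle to a short proof is statistical. Planning applies an empirical transition kernel to a value function computed from the same data, so Hoeffding's inequality does not apply directly, and a union bound over all value functions loses a factor $\sqrt S$. As Chowdhury and Zhou \cite{CZ22} pointed out, the original analysis omits this error term. We show that an elementary argument controls it once the value estimates decrease from episode to episode.

\paragraph{Overview of our results.}
We prove $\eps$-JDP and both bounds in \eqref{eq:source} for all values of the parameters, with $S^2AH^3$ in place of $S^2AH^4$ in the PAC bound. Apart from constants and logarithms, the algorithm differs from \PUCB{} in one place: each $Q$-estimate is capped by its previous value instead of by $H$. Two observations shorten the proof.
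\begin{enumerate}
\item At a fixed threshold, the level sets of a decreasing sequence of functions are initial segments of one ordering of the states. There are only $S!$ orderings, and the cost $\ln S!$ of a union bound is shared among $SA$ state-action pairs. On average over these pairs, the entire data-dependent sequence therefore concentrates as well as one fixed function (Lemma~\ref{lem:chain}).
\item Visit probabilities divided by visit counts have a logarithmic sum, by a one-line supermartingale calculation. This bounds the total suboptimality on every set of episodes at once (Lemma~\ref{lem:gap}). That one bound replaces both the ``nice episode'' analysis used for PAC in \cite{VBKW20} and the separate Azuma and pigeonhole argument used there for regret.
\end{enumerate}
Appendix~\ref{app:original} proves the same guarantees with the original cap $H$ whenever $\eps\le 6(1+\lfloor\log_2T\rfloor)^2$, and so in particular for $\eps\le1$. For larger $\eps$ our proof needs the running minimum.

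\subsection{Related Work}

The closest work on the privacy side is \cite{CZ22}, which obtains the regret rate for a variant of \PUCB. It treats the missing error term by the method of Azar, Osband and Munos \cite{AOM17}, which combines a Bernstein inequality for each transition probability with a recursion over the steps. That method leaves an additive term quadratic in $S$ that does not shrink as $\eps$ grows. Qiao and Wang \cite{QW23} improve the leading regret term by $\sqrt H$ using variance-dependent bonuses, and we do not recover their sharper rate. Both papers concern regret rather than the number of suboptimal episodes. The lower bounds in \cite{VBKW20} are separate results that we do not treat. Luu \cite{Luu26} shows that they fail if their constants are to be uniform in $\eps$ and $A$.

In non-private RL, Zhang, Chen, Lee and Du \cite{ZCLD23} remove the term quadratic in $S$ by updating the model in doubling batches and taking a union bound over ``profiles'' that record the update schedule. We owe to them the idea of sharing one union bound among many state-action pairs. Our lemma needs no batches and does not refer to how the value functions were computed. Sorting states by value and passing to level sets are familiar devices in optimistic planning, see e.g.\ \cite{TBD19,HKS26}, but we have not seen Lemma~\ref{lem:chain} before.

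The remaining ingredients are known. The running minimum appears in \cite{AOM17,QW23}. Optimism, the telescoping of Bellman errors, and comparisons of visit probabilities with visit counts are standard \cite{AOM17,DLB17}. A PAC bound is derived by summing over the suboptimal episodes in \cite{HZG21}, among others.

\section{Preliminaries}

\subsection{Markov Decision Processes}

Let $\cS$ and $\cA$ be the state and action spaces. Write $\cX_h=\cS\times\cA\times\{h\}$ and $\cX=\bigcup_{h\in[H]}\cX_h$. An episode starts in a state drawn from $p_0$. A visit to $x=(s,a,h)$, that is, playing $a$ in state $s$ at step $h$, yields a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P_x$. The state after step $H$ is irrelevant, and we take it to be a fixed element of $\cS$. For $V\in\mathbb{R}^{\cS}$, the Bellman backup is
\[
B_xV=r(x)+P_xV,\qquad\text{where } P_xV=\sum_{s'}P_x(s')V(s').
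\]
For a policy $\pi:\cS\times[H]\to\cA$, let $V^\pi_h(s)$ be its expected reward from state $s$ at step $h$ onward, and let $\rho^\pi=p_0^\top V_1^\pi$. Stars denote optimal values. Thus $Q^*(x)=B_xV^*_{h+1}$ for $x\in\cX_h$ and $V_h^*(s)=\max_aQ^*(s,a,h)$. All value functions vanish at step $H+1$.

\begin{definition}
If the agent follows $\pi_t$ in episode $t$, its \emph{optimality gap} is $\Delta_t=\rho^*-\rho^{\pi_t}$. The episode is \emph{$\alpha$-optimal} if $\Delta_t\le\alpha$. The \emph{regret} is $\sum_{t\le T}\Delta_t$.
\end{definition}

We use Hoeffding's inequality \cite{Hoe63} in the following form. The average of $n$ i.i.d.\ variables in $[0,b]$ differs from its mean by more than $b\sqrt{u/n}$ with probability at most $2e^{-2u}$.

\subsection{Privacy in RL}

Episode $t$ is an interaction with a user $u_t$, who is specified by an initial state and by the rewards and states returned in response to every sequence of actions. For an agent $\cM$ and users $U=(u_1,\dots,u_T)$, let $\cM_{-t}(U)$ consist of the actions in all episodes other than $t$, together with the policy released at the end.

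\begin{definition}[\cite{VBKW20}]
The agent is \emph{$\eps$-JDP} if $\Pr[\cM_{-t}(U)\in F]\le e^\eps\Pr[\cM_{-t}(U')\in F]$ for every $t$, every event $F$, and all $U,U'$ that differ only in user $t$.
\end{definition}

\subsection{Counting Mechanism}\label{sec:count}

Fix $\eps>0$ and a failure probability $\beta\in(0,1)$, and put
\[
\ell=1+\lfloor\log_2T\rfloor,\qquad L=\ln\frac{15S^2AHT}{\beta},\qquad
\lambda=\frac{6H\ell}{\eps},\qquad E=\ell\lambda L .
\]
Let $\nhat_t(x)$, $\rhat_t(x)$ and $\mhat_t(x,s')$ be the number of visits to $x$, the total reward at $x$, and the number of transitions from $x$ to $s'$, all before episode $t$. There are at most $3S^2AH$ counters. Episode $t$ increments them by a vector $c_t$ with $\|c_t\|_1\le3H$.

We privatize the counters with the binary mechanism \cite{DNPR10,CSS11}. Consider the dyadic intervals $\{j2^k+1,\dots,(j+1)2^k\}$ contained in $[T]$. There are fewer than $2T$ of them, and each episode lies in at most $\ell$. When an interval $I$ ends, the mechanism computes
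\[
Y_I=\sum_{t\in I}c_t+\xi_I ,
\]
where $\xi_I$ is fresh Laplace noise with density $f(\xi)\propto\exp(-\|\xi\|_1/\lambda)$. The binary expansion of $t-1$ partitions $[t-1]$ into at most $\ell$ dyadic intervals. The sum of the corresponding $Y_I$ gives the private counters $\ntil_t,\rtil_t,\mtil_t$.

\section{The Monotone \PUCB{} Algorithm}

When $\ntil_t(x)\ge2E$, define the private backup and the bonus by
\begin{align*}
\Btil_{t,x}V&=\frac{\rtil_t(x)+\sum_{s'}\mtil_t(x,s')V(s')}{\ntil_t(x)},\\
\conf_t(x)&=(H+1)\sqrt{\frac{2L}{\max\{\ntil_t(x)-E,1\}}}
+(1+SH)\left(\frac{3E}{\ntil_t(x)}+\frac{2E^2}{\ntil_t(x)^2}\right).
\end{align*}
These are the formulas of \cite{VBKW20}, with our choice of constants and logarithms in $L$, $\lambda$ and $E$. Algorithm~\ref{alg:main} uses them for optimistic planning. Replacing both occurrences of $\Qtil_{t-1}(x)$ by $H$ gives the original planning rule, in the form analyzed in the appendix of \cite{VBKW20}.

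\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Monotone \PUCB}\label{alg:main}
$\Qtil_0(x):=H$ for all $x\in\cX$\;
\For{$t=1,\dots,T$}{
  $\Vtil_{t,H+1}:=0$\;
  \For{$h=H,\dots,1$}{
    For all $x\in\cX_h$:\quad
    $\Qtil_t(x):=\begin{cases}
    \min\bigl\{\Qtil_{t-1}(x),\ \Btil_{t,x}\Vtil_{t,h+1}+\conf_t(x)\bigr\}&\text{if }\ntil_t(x)\ge2E,\\
    \Qtil_{t-1}(x)&\text{otherwise}
    \end{cases}$\;
    For all $s\in\cS$:\quad $\Vtil_{t,h}(s):=\max_a\Qtil_t(s,a,h)$\;
  }
  Follow $\pi_t(s,h):=\argmax_a\Qtil_t(s,a,h)$, breaking ties by a fixed rule\;
  Feed $c_t$ to the counting mechanism\;
}
Release $\pi_T$\;
\end{algorithm}

\section{Privacy Analysis of Monotone \PUCB}

\begin{theorem}\label{thm:jdp}
Algorithm~\ref{alg:main} is $\eps$-JDP.
\end{theorem}

The proof is the billboard argument of \cite{HHRRW16}, as used in \cite{VBKW20}, written as one density calculation.

\begin{proof}
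The policy $\pi_t$ is a function of those $Y_I$ whose intervals end before $t$, and $c_t=c(u_t,\pi_t)$ is determined by the user and the policy. Order the intervals by right endpoint. By the chain rule, $Y=(Y_I)_I$ has density
\[
y\ \longmapsto\ \prod_I f\Bigl(y_I-\sum_{t\in I}c\bigl(u_t,\pi_t(y)\bigr)\Bigr).
\]
For fixed $y$, replacing $u_t$ changes at most $\ell$ factors, each by a ratio of at most $e^{6H/\lambda}=e^{\eps/\ell}$. So the density changes by a ratio of at most $e^\eps$. This proves the claim, because $\cM_{-t}(U)$ is a function of $Y$ and of the users other than $u_t$.
\end{proof}

\section{PAC and Regret Analysis of Monotone \PUCB}

We now let the users respond according to the MDP. The following two theorems hold for every $\eps>0$.

\begin{theorem}[PAC guarantee]\label{thm:pac}
With probability at least $1-\beta$, simultaneously for all $\alpha>0$, the number of episodes of Algorithm~\ref{alg:main} that are not $\alpha$-optimal is at most
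\[
400\,\frac{SAH^4L^2}{\alpha^2}+1296\,\frac{S^2AH^3\ell^2L^2}{\eps\alpha}.
\]
\end{theorem}

\begin{theorem}[Regret bound]\label{thm:regret}
With probability at least $1-\beta$, the regret of Algorithm~\ref{alg:main} is at most
\[
20\,H^2L\sqrt{SAT}+648\,\frac{S^2AH^3\ell^2L^2}{\eps}.
\]
\end{theorem}

Since $\ell$ and $L$ are logarithmic, these bounds imply \eqref{eq:source}. Section~\ref{sec:error} defines one good event, and the rest of the proof is deterministic on that event.

\subsection{Error Bounds}\label{sec:error}

Independently for each $x$, draw in advance $T$ i.i.d.\ pairs of a reward and a next state, and let the $i$th visit to $x$ use the $i$th pair. This does not change the law of the interaction. Let $\Phat_{x,n}$ and $\Bhat_{x,n}$ be the empirical versions of $P_x$ and $B_x$ formed from the first $n$ pairs.

\begin{lemma}[Decreasing sequences]\label{lem:chain}
With probability at least $1-\beta/5$, the following holds simultaneously for all $h\in[H]$ and all pointwise ordered sequences $V_1\ge\dots\ge V_T$ in $[0,H]^{\cS}$:
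\[
\sum_{x\in\cX_h}z_x\le SAL,\qquad\text{where}\quad
z_x=\max_{n,t\in[T]}\frac{n}{H^2}\bigl((\Phat_{x,n}-P_x)V_t\bigr)^2 .
\]
\end{lemma}

\begin{proof}
For an ordering $\sigma$ of $\cS$, let $Z_x(\sigma)$ be the maximum of $n(\Phat_{x,n}(C)-P_x(C))^2$ over all $n\in[T]$ and all nonempty initial segments $C$ of $\sigma$. By Hoeffding's inequality, each of these $ST$ variables $W$ satisfies $\bE e^W\le1+\int_0^\infty e^u\,2e^{-2u}\,du=3$. Hence $\bE e^{Z_x(\sigma)}\le3ST$. For fixed $\sigma$, the $Z_x(\sigma)$ are independent across $x$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:orderings}
\sum_{x\in\cX_h}Z_x(\sigma)\le SAL\qquad\text{for all $h$ and all $\sigma$,}
\end{equation}
except with probability at most $H\cdot S!\,(3STe^{-L})^{SA}\le H(3S^2Te^{-L})^{SA}\le\beta/5$.

Assume \eqref{eq:orderings} and take any sequence $V_1\ge\dots\ge V_T$ in $[0,H]^{\cS}$. For each $u\in[0,1]$, the sets $C_{t,u}=\{s:V_t(s)>uH\}$, $t\in[T]$, are nested. They are therefore initial segments, possibly empty, of a single ordering $\sigma_u$, which we may take piecewise constant in $u$. Since $V_t/H=\int_0^1\mathbf 1_{C_{t,u}}\,du$, Jensen's inequality gives
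\[
z_x\le\max_{n,t}\int_0^1n\bigl(\Phat_{x,n}(C_{t,u})-P_x(C_{t,u})\bigr)^2du\le\int_0^1Z_x(\sigma_u)\,du .
\]
Sum over $x\in\cX_h$ and apply \eqref{eq:orderings}.
\end{proof}

Let $w_t(x)$ be the probability that the policy $\pi_t$ visits $x$ in the true MDP, so that $\sum_xw_t(x)=H$.

\begin{lemma}\label{lem:events}
With probability at least $1-4\beta/5$, all of the following hold.
\begin{enumerate}
\item[(a)] Every private counter is within $E$ of its true value in every episode.
\item[(b)] $|\Bhat_{x,n}V-B_xV|\le(H+1)\sqrt{L/n}$ for all $h$, $x\in\cX_h$, $n\in[T]$ and $V\in\{0,V^*_{h+1}\}$.
\item[(c)] $\sum_{t\le T}w_t(x)/(\nhat_t(x)+2)\le L$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each noise coordinate exceeds $\lambda L$ in absolute value with probability $e^{-L}$, so (a) fails with probability at most $6S^2AHTe^{-L}$. By Hoeffding's inequality, (b) fails with probability at most $4SAHTe^{-2L}$.

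For (c), fix $x$ and drop it from the notation. Given the history before episode $t$, the count increases by one with probability $w_t$ and otherwise stays the same. The conditional mean of $1/(\nhat_{t+1}+1)$ is thus
\[
\frac{1}{\nhat_t+1}\Bigl(1-\frac{w_t}{\nhat_t+2}\Bigr)\le\frac{e^{-w_t/(\nhat_t+2)}}{\nhat_t+1}.
\]
So $\exp\bigl(\sum_{i<t}w_i/(\nhat_i+2)\bigr)/(\nhat_t+1)$ is a supermartingale that starts at $1$. Since $\nhat_{T+1}+1\le2T$, Markov's inequality and a union bound over $x$ show that (c) fails with probability at most $2SAHTe^{-L}$. The three failure probabilities sum to at most $12\beta/15$.
\end{proof}

From now on we assume the events of Lemmas~\ref{lem:chain} and~\ref{lem:events}, which hold together with probability at least $1-\beta$.

\subsection{\texorpdfstring{$Q$}{Q}-optimism}

We first check that the bonus covers the noise without being much larger than necessary.

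\begin{lemma}\label{lem:backup}
If $\ntil_t(x)\ge2E$, then $n=\nhat_t(x)$ is at least $1$, and every $V\in[0,H]^{\cS}$ satisfies
\[
(H+1)\sqrt{L/n}\ \le\ \Btil_{t,x}V+\conf_t(x)-\Bhat_{x,n}V\ \le\ 5H\sqrt{L/n}+18\,SHE/n .
\]
\end{lemma}

\begin{proof}
We drop the indices. By (a) we have $0<\ntil/2\le\ntil-E\le n\le3\ntil/2$. Hence $n\ge1$ and $n/3\le\max\{\ntil-E,1\}\le n$. The first term of the bonus therefore lies between $(H+1)\sqrt{L/n}$ and $5H\sqrt{L/n}$. The second lies between $3$ and $4$ times $(1+SH)E/\ntil$. Finally, since $0\le\Bhat V\le H+1$,
\[
\ntil\,|\Btil V-\Bhat V|=\Bigl|\rtil-\rhat+\sum_{s'}\bigl(\mtil(s')-\mhat(s')\bigr)V(s')-(\ntil-n)\Bhat V\Bigr|\le2(1+SH)E .
\]
Add these estimates and use $6(1+SH)E/\ntil\le18\,SHE/n$.
\end{proof}

\begin{lemma}\label{lem:optimism}
For all $t$ we have $Q^*\le\Qtil_t\le H$, and hence $0\le V^*_h\le\Vtil_{t,h}\le H$ for all $h$.
\end{lemma}

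\begin{proof}
The upper bound holds by construction. For the lower bound, use induction on $t$, starting from $\Qtil_0=H$, and backward induction on $h$. Let $x\in\cX_h$. We know that $\Qtil_{t-1}(x)\ge Q^*(x)$. If $\ntil_t(x)\ge2E$ and $n=\nhat_t(x)$, then Lemma~\ref{lem:backup}, the monotonicity of $\Bhat_{x,n}$ and (b) also give
\[
\Btil_{t,x}\Vtil_{t,h+1}+\conf_t(x)\ge\Bhat_{x,n}V^*_{h+1}+(H+1)\sqrt{L/n}\ge Q^*(x).\qedhere
\]
\end{proof}

\subsection{Optimality Gap}

\begin{lemma}\label{lem:gap}
Every set of episodes $K\subseteq[T]$ satisfies
\[
\sum_{t\in K}\Delta_t\le20\,H^2L\sqrt{SA|K|}+108\,S^2AH^2EL .
\]
\end{lemma}

\begin{proof}
For each $h$, the sequence $(\Vtil_{t,h+1})_{t\in[T]}$ is nonincreasing by construction and lies in $[0,H]^{\cS}$ by Lemma~\ref{lem:optimism}. Let $z_x$, $x\in\cX_h$, be the numbers that Lemma~\ref{lem:chain} assigns to it, and put $g_t(x)=(L+z_x)/(\nhat_t(x)+2)$. By (c),
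\begin{equation}\label{eq:budget}
\sum_{t\le T}\sum_xw_t(x)g_t(x)\le L\sum_x(L+z_x)\le2SAHL^2 .
\end{equation}
For $x\in\cX_h$, we claim that the Bellman error $\eta_t(x)=\Qtil_t(x)-B_x\Vtil_{t,h+1}$ satisfies
\begin{equation}\label{eq:bellman}
\eta_t(x)\le14H\sqrt{g_t(x)}+54\,\frac{SHE}{L}\,g_t(x).
\end{equation}
Write $n=\nhat_t(x)$ and $V=\Vtil_{t,h+1}$. If $\ntil_t(x)<2E$, then $n<3E$. So either $n=0$ and $g_t(x)\ge L/2\ge1$, or $n+2\le3n<9E$ and $g_t(x)\ge L/(9E)$. In both cases \eqref{eq:bellman} follows from $\eta_t(x)\le H$. If $\ntil_t(x)\ge2E$, then (b) for the zero function and the definition of $z_x$ give
\begin{equation}\label{eq:sampling}
\Bhat_{x,n}V-B_xV\le2H\sqrt{L/n}+H\sqrt{z_x/n}.
\end{equation}
Adding the upper bound of Lemma~\ref{lem:backup} yields $\eta_t(x)\le8H\sqrt{(L+z_x)/n}+18\,SHE/n$. This implies \eqref{eq:bellman}, since $n+2\le3n$.

Now fix $t$. Along a trajectory of $\pi_t$ with $x_h=(s_h,\pi_t(s_h,h),h)$, we have
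\begin{equation}\label{eq:step}
\Vtil_{t,h}(s_h)=r(x_h)+P_{x_h}\Vtil_{t,h+1}+\eta_t(x_h).
\end{equation}
Average over trajectories in the true MDP, holding the estimates fixed, and sum over $h$. The value terms telescope, so optimism gives
\[
\Delta_t\le p_0^\top\Vtil_{t,1}-\rho^{\pi_t}=\sum_xw_t(x)\eta_t(x).
\]
Sum over $t\in K$ and insert \eqref{eq:bellman}. The weights $w_t(x)$ have total mass $H|K|$, so Cauchy--Schwarz and \eqref{eq:budget} yield
\[
\sum_{t\in K}\Delta_t\le14H\sqrt{H|K|\cdot2SAHL^2}+54\,\frac{SHE}{L}\cdot2SAHL^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pac} and~\ref{thm:regret}]
Since $E=6H\ell^2L/\eps$, the bound in Lemma~\ref{lem:gap} is $b_1\sqrt{|K|}+b_2$ with $b_1=20H^2L\sqrt{SA}$ and $b_2=648\,S^2AH^3\ell^2L^2/\eps$. Taking $K=[T]$ proves Theorem~\ref{thm:regret}. Taking $K=\{t:\Delta_t>\alpha\}$ gives
\[
\alpha|K|\le b_1\sqrt{|K|}+b_2\le\frac{\alpha|K|}{2}+\frac{b_1^2}{2\alpha}+b_2 .
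\]
Hence $|K|\le b_1^2/\alpha^2+2b_2/\alpha$, which is Theorem~\ref{thm:pac}.
\end{proof}

\section{Conclusion}

A running minimum costs no privacy, and it reduces the dependence between value estimates and data to a union bound over orderings of the states. In the resulting proof, the factor $S^2$ has a single source: Lemma~\ref{lem:backup} adds up the worst-case noise of $S$ transition counters. Any improvement of the dependence on $S$ along these lines would have to start there. Lemma~\ref{lem:chain} involves neither privacy nor a particular algorithm, and it would be interesting to know whether a variance-sensitive version gives an equally short route to the rates of \cite{QW23,ZCLD23}.

\appendix
\section{PAC and Regret Analysis without the Running Minimum}\label{app:original}

The proof above does not use this appendix. Here we show that the original planning rule has the same guarantees unless $\eps$ is very large. In this range it therefore does not lose the factor $\sqrt S$ suggested in \cite{CZ22}. We replace Lemma~\ref{lem:chain} by the $1+1/H$ device of \cite{AOM17}, which \cite{CZ22} use for their variant.

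\begin{proposition}
Replace both occurrences of $\Qtil_{t-1}(x)$ in Algorithm~\ref{alg:main} by $H$. The resulting algorithm is $\eps$-JDP. If $\eps\le6\ell^2$, it satisfies Theorems~\ref{thm:pac} and~\ref{thm:regret} with larger absolute constants.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:jdp} and Lemmas~\ref{lem:events}--\ref{lem:optimism} hold with the same proofs. A binomial variable $N$ with mean $\mu$ satisfies $\bE e^{N/H}\le\exp(\mu(e^{1/H}-1))\le\exp((1+1/H)\mu/H)$. By Markov's inequality, except with probability $S^2AHTe^{-L}\le\beta/5$,
\[
\Phat_{x,n}(s')-P_x(s')\le P_x(s')/H+HL/n\qquad\text{for all $x$, $s'$ and $n\in[T]$.}
\]
We use this event in place of that of Lemma~\ref{lem:chain}. Fix $t$ and put $D_h=\Vtil_{t,h}-V_h^{\pi_t}$. For $x\in\cX_h$ and $V=\Vtil_{t,h+1}$, optimism gives $0\le V-V^*_{h+1}\le D_{h+1}\le H$. Using (b) for $V^*_{h+1}$, we obtain in place of \eqref{eq:sampling}
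\begin{align*}
\Bhat_{x,n}V-B_xV
&\le2H\sqrt{L/n}+(\Phat_{x,n}-P_x)(V-V^*_{h+1})\\
&\le2H\sqrt{L/n}+P_xD_{h+1}/H+SH^2L/n .
\end{align*}
The assumption on $\eps$ says that $HL\le E$, so the last term is at most $SHE/n$. Set $z_x=0$. Then \eqref{eq:budget} holds, and so does \eqref{eq:bellman} with $57$ in place of $54$ and the extra nonnegative term $P_xD_{h+1}/H$.

Let $\delta_h$ be the mean of $D_h(s_h)$ along a trajectory of $\pi_t$. Subtracting the Bellman equation of $\pi_t$ from \eqref{eq:step} gives
\[
\delta_h\le\Bigl(1+\frac1H\Bigr)\delta_{h+1}+\sum_{x\in\cX_h}w_t(x)\Bigl(14H\sqrt{g_t(x)}+57\,\frac{SHE}{L}\,g_t(x)\Bigr).
\]
We have $\Delta_t\le\delta_1$, $\delta_{H+1}=0$ and $(1+1/H)^H\le e$. Summing over $t\in K$ as before proves Lemma~\ref{lem:gap} with its right-hand side multiplied by $3$, and both theorems follow.
\end{proof}

\end{document}
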